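# Data-Driven Tube Model Predictive Control of Smooth Stabilizable Systems with Upper and Lower Bounds on the Required Constraint Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based tube model predictive control (MPC) is known to stabilize an unknown constrained plant exponentially, with high probability, under three provisos: a projection-error bound holds, the learned model has a robust control contraction metric, and the first optimization problem is feasible. This paper replaces these provisos by conditions on the plant and quantifies the constraint margin that learning requires.

The plant is control-affine with $n$ states, a known $C^s$ bound ($s\ge2$), and a stabilizable linearization. The data are $d$ snapshot pairs per training input, drawn uniformly from a cube, with sampling time $T_s$ and errors at most $\sigma$. For every data set that passes an offline test, and from every feasible initial state, the proposed controller satisfies the constraints at all times and is exponentially stabilizing. It needs no optimal solutions.

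If the data are fine enough for the chosen horizon, then with probability $1-\beta$ the test can be passed. The feasible set then contains every state that the true plant can steer, within the horizon, to a fixed neighborhood of the origin with a margin of order
$$G\,\big[\,T_s^{\,s}+(\log(d/\beta)/d)^{s/n}+\sigma/T_s\,\big].$$
The factor $G$ is bounded for contracting plants and at most exponential in the horizon otherwise. With at least three states and two inputs, small $T_s$ and $\beta$, and a horizon above a fixed constant, no controller attains a smaller order in the worst case, even with online adaptation. By contrast, input-affine one-step predictors with proportional error bounds can require a margin of order $T_s$ for any amount of data.

## I. Introduction

A robust MPC scheme built on a learned model tightens its constraints to absorb the model error. It therefore gives up some initial states from which the true plant could be controlled safely. A complete guarantee should say which states are given up, and whether another controller could have kept them.

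*Bilinear Koopman Realizations and Contraction-Based Tubes.* Higuchi and Sato [1] combine the SafEDMD model [2] with a tube derived from a robust control contraction metric (RCCM). With probability $1-\beta$, they obtain recursive feasibility, constraint satisfaction at the sampling instants, and exponential stability (ES), without global optimization.

Their error constants are the sum of an assumed projection error and a term $\mathcal O((\beta d)^{-1/2}+T_s^2)$. The RCCM and initial feasibility are assumed for the learned, random model. The result thus does not say how much data makes a given task feasible.

*The Sampling Time.* The sampled plant is generally not affine in the input, although its vector field is. An input-affine one-step predictor then makes errors of order $T_s^2$, which add up to $T_s$ per unit time. We instead recover the vector fields from the same snapshots and predict with their flow.

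*Related Work.* Kernel models remove the projection-error hypothesis, but the bound in [3] retains terms of order $T_s^2$. Stability under sufficiently small proportional errors is proved in [4], [5] using optimal solutions. De Jong and Lazar [6], [7] obtain input-to-state stability (ISS) with RCCM tubes, in [7] without online geodesics. Prajapat et al. [8] study safe online exploration. Koochakzadeh and Makin [9] find the minimax risk of violating a Lyapunov decrease condition, for derivative data and a prescribed controller architecture.

Minimax estimation of vector fields is studied in [10]–[12]. In particular, Schötz and Siebel [10] use fields whose trajectories coincide periodically, an idea that we reuse. An estimation lower bound does not by itself limit control, because a controller can learn online or avoid the poorly identified motions. Our construction forces an irreversible choice before any information arrives; see Saligrama [13] for this mechanism in safe adaptation.

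Several other tools are borrowed. Local polynomial fitting follows [14], and adapting its scale to random samples follows [15]. Recovering a field from iterates of a map is the method of Gelfreich and Vieiro [16]. The tubes follow [1], [17], [18], and the variable horizon with suboptimal solutions follows [19], [20].

*Contributions.* Except in the first item, a $C^s$ bound on the plant must be known.

- Theorem 1 extends the ES theorem of [1] to tubes that need not contract and drops its terminal equality. Under the hypotheses of [1], it gives ES on a set that contains the feasible set of [1].
- Theorem 2, the main result, needs neither a projection-error hypothesis nor an RCCM. Safety and ES hold for every accepted data set, also between samples. For stabilizable plants and fine enough data, feasibility follows with high probability from the margin stated in the abstract.
- Theorem 3 shows that this margin has the optimal worst-case order jointly in $d$, $\beta$, $T_s$, $\sigma$, and the horizon. It covers at least three states and two inputs, in the parameter range stated there.
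- Proposition 2 gives a task with margin of order $T_s$ for which the problem of [1] is infeasible whenever its error bound is valid.

**Table I. Comparison with related work**

| Method | Error bound | Robust mechanism | Main guarantee |
|---|---|---|---|
| [4] | Proportional and constant | Lipschitz tightening | Asymptotic stability, optimal solutions |
| [6], [7] | Constant | RCCM tube | ISS |
| [1] | Proportional, projection error assumed | RCCM tube | ES with probability $1-\beta$ |
| This paper | Local, derived from a $C^s$ bound | Tube, contraction optional | ES for every accepted data set, quantified feasible set |

*Organization.* Section II states the setting. Section III constructs and analyzes the controller. Section IV gives two analytical examples, which establish the separation from [1] and the lower bound.

*Notation.* Norms are Euclidean or induced, $\|x\|_P^2=x^\top Px$, and $\operatorname{He}(A)=A+A^\top$. The vectors $e_i$ form the standard basis, and $e_0=0$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on the quantities $n,m,s,L,\mathbb X,\mathbb U,\chi,\lambda$ introduced below, which the designer knows. Constants with subscripts are fixed once chosen.

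## II. Preliminaries

### A. Problem Setup

The unknown plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0. \tag{1}$$
The input is held at $u[k]$ on $[kT_s,(k+1)T_s)$, where $0<T_s\le1$. The state $x[k]=x(kT_s)$ is measured exactly online. Let $F_t(x,u)$ be the solution at time $t$ from $x$ under the constant input $u$, and put $F=F_{T_s}$.

The constraint set is $\mathbb Z_{\rm safe}=\{h\le0\}\subseteq\mathbb X\times\mathbb U$, with $\mathbb X,\mathbb U$ compact. Here $h=\max_jh_j$ for finitely many $C^1$ functions, and $\bar h=-h(0,0)>0$. We scale the $h_j$ so that $\|\nabla h_j\|\le1$ on $\mathbb Z_{\rm safe}$. Then
$$h(y)+\|y'-y\|\le0\quad\Longrightarrow\quad h(y')\le h(y)+\|y'-y\|. \tag{2}$$
Indeed, along the segment from $y$ to $y'$, $h$ grows at most at unit rate until it reaches zero.

Fix $\mathcal T=\{0\}$, as in [1], or $\mathcal T=[0,T_s]$, and set
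$$H(x,u)=\max_{t\in\mathcal T}h(F_t(x,u),u).$$
The goal is ES with $H(x[k],u[k])\le0$ for all $k$. The second choice of $\mathcal T$ enforces the constraints at all times.

**Assumption 1.** For an integer $s\ge2$, the fields $f_i=f+ge_i$, $0\le i\le m$, are $C^s$. Their derivatives of orders $0,\dots,s$ are bounded by $L$ on $\mathbb R^n$.

Only a neighborhood of the one-step trajectories from $\mathbb X\times\mathbb U$ matters, so the fields may be cut off elsewhere. The next two assumptions involve constants $\chi\ge1$ and $\lambda\in\mathbb R$.

**Assumption 2.** With $A=Df(0)$ and $B=g(0)$, there are matrices $S,Y$ such that
$$I\preceq S\preceq\chi I,\qquad\|Y\|\le\chi,\qquad\operatorname{He}(AS+BY)\preceq-3I. \tag{3}$$

This holds for some $\chi$ exactly when $(A,B)$ is stabilizable.

**Assumption 3.** There are a metric $V$ with $\|x-z\|\le V(x,z)\le\chi\|x-z\|$ and a feedback $\kappa$ with the following property. If $h(z,v)+\chi V(x,z)\le0$, then $u=\kappa(x,z,v)$ satisfies
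$$\|(x,u)-(z,v)\|\le\chi V(x,z), \tag{4a}$$
$$V(F(x,u),F(z,v))\le e^{\lambda T_s}V(x,z). \tag{4b}$$

**Remark 1.** Assumption 3 only names a rate. Under Assumption 1 it always holds with $V(x,z)=\|x-z\|$, $\kappa=v$, and $\lambda=L(1+2\max_{u\in\mathbb U}\|u\|_1)$. We call the plant *contracting* if it holds with $\lambda<0$. This is the case if the sampled plant has a control contraction metric that is uniformly bounded above and below.

### B. Training Data

For learning, let $\mathbb X$ be a cube of side $\rho_{\mathbb X}\ge1$ and let $e_0,\dots,e_m\in\mathbb U$. As in [1], [2], the states $x^i_j$, $0\le i\le m$, $1\le j\le d$, are drawn independently and uniformly from $\mathbb X$. We observe $y^i_j$ with
$$\|y^i_j-F(x^i_j,e_i)\|\le\sigma,$$
where $\sigma\in[0,T_s]$ is known. The errors are otherwise arbitrary, and [1] treats $\sigma=0$. For $p\ge1$ define
$$\eta(p)=\max\{T_s,\ (p/d)^{1/n},\ (\sigma/T_s)^{1/s}\},\qquad b=\eta(1)\le1. \tag{5}$$

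### C. Tube-Based MPC

The closed-loop analysis uses only the following properties.

**Definition 1.** A *certificate* consists of a metric $V$, a feedback $\kappa$, a predictor $\hat F$, a radius map $\Gamma$, a bounded set $\mathcal A$, a function $W\ge0$, a terminal controller $k_f$, and constants $a,r,\mu>0$ such that:

- **(C1)** If $(z,v,\delta)\in\mathcal A$, $V(x,z)\le\delta$, and $u=\kappa(x,z,v)$, then $H(x,u)\le0$, $\|(x,u)-(z,v)\|\le a\delta$, and $V(F(x,u),\hat F(z,v))\le\Gamma(z,v,\delta)$.
- **(C2)** $W(x)\le W(z)+V(x,z)$ for all $x,z$, and $W(x)\le a\|x\|$ if $\|x\|\le r/a$.
- **(C3)** If $W(x)\le r$ and $u=k_f(x)$, then $H(x,u)\le0$, $\|(x,u)\|\le aW(x)$, and $W(F(x,u))^2\le(1-\mu T_s)W(x)^2$.

**Lemma 1.** The RCCM assumption and the proportional error bound of [1] yield a certificate for $\mathcal T=\{0\}$.

*Proof.* We use the symbols of [1]. Take its Riemannian distance $V$, its feedback $\kappa$, its predictor $\hat F=\tilde F$, and
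$$\mathcal A=\{(z,v,\delta):\delta\ge0,\ h_j(z,v)+c_j\delta\le0\ \ \forall j\},$$
$$\Gamma(z,v,\delta)=\sqrt{1-\rho_c}\,\delta+\sqrt{\alpha_2}\,(c_x\|\hat\Phi(z)\|+c_u\|v\|).$$
Under the premise of (C1), the geodesic and its input curve lie in $\mathbb Z_{\rm safe}$ by [1, Prop. 2]. The bound by $\Gamma$ is [1, Prop. 1]. Integration along the geodesic gives $\|(x,u)-(z,v)\|\le(1+\max_{\mathbb X}\|K\|)\delta/\sqrt{\alpha_1}$.

Some $c_j$ is positive, since otherwise every state would lie in $\mathbb X$. Hence $\mathcal A$ is bounded.

Put $W=V(\cdot,0)$, $k_f=\kappa(\cdot,0,0)$, $\mu=\rho_c/T_s$, and $r=\max\{\delta:(0,0,\delta)\in\mathcal A\}$. Then (C3) is (C1) at $(0,0,W(x))$. Condition (C2) holds for large $a$ because $W(x)\le\sqrt{\alpha_2}\|x\|$ near the origin. ∎

## III. Proposed Method

### A. Error-Aware Predictor

*Local Resolution.* Let $q=4ns^2$. Call a dyadic subcube $\mathcal C$ of $\mathbb X$ with side $\rho_{\mathcal C}\ge b$ *filled* if, for every $i$, each of its $q^n$ congruent subcubes contains some $x^i_j$. Define
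$$\omega(x)=\min\Big\{1,\ \min_{\mathcal C\text{ filled}}\big(\rho_{\mathcal C}+\operatorname{dist}(x,\mathcal C)\big)\Big\}.$$
This function is 1-Lipschitz, satisfies $b\le\omega\le1$, and depends only on the sample locations.

*Pointwise Estimates.* If $\omega(x)=1$, put $\tilde f_i(x)=0$. Otherwise take a minimizing cube and one sample $x^i_j$ from each of its subcubes. Fit a polynomial $\hat D_i$ of degree less than $s$ to the values $(y^i_j-x^i_j)/T_s$ by least squares. With $\Pi$ the projection onto the ball of radius $L$, set
$$\xi_0=x,\qquad \xi_{k+1}=\xi_k+T_s\Pi\hat D_i(\xi_k),$$
$$\tilde f_i(x)=\frac1{T_s}\sum_{k=1}^s\frac{(-1)^{k-1}}k\binom sk(\xi_k-x). \tag{6}$$

*Dictionary.* Take a smooth, compactly supported $\vartheta$ whose integer translates sum to one. Let $l_0,\dots,l_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$, and put $\phi(t)=\sum_j\vartheta(t+j)l_j(t+j)$. Every polynomial $\mathsf p$ of degree less than $s$ satisfies
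$$\sum_k\mathsf p(k)\phi(t-k)=\sum_k\vartheta(t-k)\sum_j\mathsf p(k+j)l_j(t-k)=\mathsf p(t).$$
For $y$ in the cubic lattice of spacing $b$, let $\phi_y(x)=\prod_{j=1}^n\phi((x_j-y_j)/b)$ and $\hat f_i=\sum_y\tilde f_i(y)\phi_y$. The predictor $\hat F_t(z,v)$ is the flow of
$$\dot z=\hat f_0(z)+\sum_{i=1}^mv_i\big(\hat f_i(z)-\hat f_0(z)\big), \tag{7}$$
and $\hat F=\hat F_{T_s}$. The right-hand side is bilinear in the observables and $(1,v)$, so (7) is a continuous-time counterpart of the re-lifted predictor in [1]. Only $\mathcal O(b^{-n})\le\mathcal O(d)$ observables are ever evaluated.

**Lemma 2.** Under Assumption 1, for every data set and all $x\in\mathbb R^n$, $u\in\mathbb U$, $t\in[0,T_s]$,
$$\|\hat f_i(x)-f_i(x)\|\le C\omega(x)^s,\qquad\|\hat F_t(x,u)-F_t(x,u)\|\le w(x):=C_wT_s\,\omega(x)^s. \tag{8}$$

*Proof.* We first show that $\|\tilde f_i(x)-f_i(x)\|\le C\omega(x)^s$. This is trivial if $\omega(x)=1$. Otherwise let the chosen cube $\mathcal C$ have side $\rho$ and center $o$. The function
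$$D_i(y)=\frac{F(y,e_i)-y}{T_s}=\frac1{T_s}\int_0^{T_s}f_i(F_t(y,e_i))\,dt$$
is bounded by $L$. By the variational equations, its derivatives up to order $s$ are bounded by $C$.

For a scalar polynomial $\mathsf p$ of degree less than $s$, the Markov brothers' inequality gives $|\partial_j\mathsf p|\le2s^2\rho^{-1}\max_{\mathcal C}|\mathsf p|$ on $\mathcal C$. Thus $\mathsf p$ varies by at most $\frac12\max_{\mathcal C}|\mathsf p|$ on each subcube. Consequently, $\max_{\mathcal C}|\mathsf p|$ is at most twice its maximum over the selected samples.

Let $\Theta$ be the Taylor polynomial of $D_i$ at $o$ of degree $s-1$. The values being fitted differ from $\Theta$ by at most $C\rho^s+\sigma/T_s\le C\rho^s$. Least squares is an orthogonal projection of these $q^n$ values and reproduces $\Theta$. Hence $\|\hat D_i-\Theta\|\le C\rho^s$ at the samples, and therefore on $\mathcal C$.

The coefficients of $\hat D_i-\Theta$ in the variable $(y-o)/\rho$ are then at most $C\rho^s$. If $\|y-x\|\le sLT_s$, then $\|y-o\|\le C\omega(x)$, and so
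$$\|\hat D_i(y)-D_i(y)\|\le C\rho^s(\omega(x)/\rho)^{s-1}+C\omega(x)^s\le C\omega(x)^s.$$
The projection $\Pi$ does not increase this error, and it ensures $\|\xi_k-x\|\le sLT_s$ for $k\le s$. Thus $E_k=\|\xi_k-F_{kT_s}(x,e_i)\|$ obeys $E_{k+1}\le(1+CT_s)E_k+CT_s\omega(x)^s$. This gives $E_k\le CT_s\omega(x)^s$ for $k\le s$.

If $\mathsf p$ is a univariate polynomial of degree at most $s$, the $s$-th difference of $(\mathsf p(t)-\mathsf p(0))/t$ vanishes. Hence (6) differentiates such polynomials exactly. The curve $t\mapsto F_t(x,e_i)$ has its $(s+1)$-st derivative bounded by $C$, so
$$\|\tilde f_i(x)-f_i(x)\|\le CT_s^s+C\max_{k\le s}E_k/T_s\le C\omega(x)^s.$$

Next, at most $C$ nodes contribute to $\hat f_i(x)$. They lie within $Cb$ of $x$, where $\omega\le C\omega(x)$. At these nodes, $\tilde f_i$ differs by at most $C\omega(x)^s$ from the Taylor polynomial of $f_i$ at $x$ of degree $s-1$. The dictionary reproduces that polynomial, which proves the first bound.

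Finally, $\hat f_i$ is bounded, so $\|\hat F_t(x,u)-x\|\le Cb$. The second bound follows from the first by Grönwall's inequality, applied with the Lipschitz constant of the true field. ∎

**Lemma 3.** For each $x\in\mathbb X$ and $p\ge1$, $\big(\mathbb E\,\omega(x)^{sp}\big)^{1/p}\le C\eta(p)^s$.

*Proof.* For $2b\le t<1$, take a dyadic cube containing $x$ with side in $(t/2,t]$. If it is filled, then $\omega(x)\le t$. A union bound gives
$$\Pr(\omega(x)>t)\le(m+1)q^n\exp\big(-d\,(t/(2q\rho_{\mathbb X}))^n\big),$$
which also holds for $t\ge1$. Hence $\Xi=d\,\omega(x)^n\mathbf 1_{\{\omega(x)>2b\}}$ satisfies $\Pr(\Xi>y)\le Ce^{-cy}$, and its $L^{sp}$ norm is at most $Cp$. The claim follows from $\omega(x)\le2b+(\Xi/d)^{1/n}$ and the inequalities of Minkowski and Jensen. ∎

### B. Tube, Feedback, and Terminal Design

The bound (8) does not vanish at the origin. We need a proportional bound only in the terminal set, where a linear model suffices. With $\omega_0=\omega(0)$, define $\hat Ae_j=\hat f_0(\omega_0e_j)/\omega_0$ and $\hat Be_i=\hat f_i(0)$. Since $s\ge2$, Lemma 2 and Taylor's theorem give
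$$\|\hat A-A\|+\|\hat B-B\|\le C\omega_0. \tag{9}$$

**Algorithm 1 (offline design).**

1. Compute $\omega$, the predictor, $\hat A$, and $\hat B$.
2. Choose $(V,\kappa)$ as in Assumption 3, with (4b) replaced by
$$V(\hat F(x,u),\hat F(z,v))\le e^{\lambda T_s}V(x,z)+\chi\,(w(x)+w(z)). \tag{10}$$
3. Check that $\omega_0\le c_0$. Solve the linear matrix inequalities (3) with $\hat A,\hat B,-2I$ in place of $A,B,-3I$.

These steps involve only known quantities. The data set is *accepted* if they succeed. We then set
$$\Gamma(z,v,\delta)=e^{\lambda T_s}\delta+3\chi C_wT_s(\omega(z)+\delta)^s,$$
$$\mathcal A=\{(z,v,\delta):\delta\ge0,\ h(\hat F_t(z,v),v)+C_a\delta+w(z)\le0\ \ \forall t\in\mathcal T\},$$
$$W(x)=\|x\|_{S^{-1}},\quad k_f(x)=YS^{-1}x,\quad a=2\chi^2,\quad\mu=\chi^{-2},\quad r=c_1\min\{1,\bar h\}.$$

**Proposition 1.** Under Assumption 1, the constants $C_a,c_0,c_1$ can be chosen so that:

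- **(a)** Every accepted data set yields a certificate.
- **(b)** If Assumptions 2 and 3 hold and $\omega_0\le c_0$, then Steps 2 and 3 have solutions.

*Proof.* (a) By Grönwall's inequality, $(x,u)\mapsto(F_t(x,u),u)$ has a Lipschitz constant $C\ge1$ on $\mathbb R^n\times\mathbb U$ for all $t\le T_s$. Put $C_a=C\chi$.

Let $(z,v,\delta)\in\mathcal A$ and $V(x,z)\le\delta$. The condition at $t=0$ gives $h(z,v)+\chi\delta\le0$. Hence $\mathcal A$ is bounded, (4a) and (10) apply, and $(x,u)\in\mathbb Z_{\rm safe}$ by (2). Moreover,
$$\|(F_t(x,u),u)-(\hat F_t(z,v),v)\|\le C_a\delta+w(z),$$
so (2) gives $H(x,u)\le0$. Since $\omega(x)\le\omega(z)+\delta$,
$$V(F(x,u),\hat F(z,v))\le\chi w(x)+e^{\lambda T_s}\delta+\chi(w(x)+w(z))\le\Gamma(z,v,\delta).$$
This proves (C1). Condition (C2) holds because $W$ is a norm and $W(x)\le\|x\|$.

For (C3), write $K=YS^{-1}$ and $P=S^{-1}$. Then $\|K\|\le\chi$ and $\|x\|\le\sqrt\chi\,W(x)$, which gives $\|(x,Kx)\|\le aW(x)$. Also,
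$$\operatorname{He}\big(P(\hat A+\hat BK)\big)\preceq-2P^2\preceq-2\mu I.$$
Let $W(x)\le r$ and $c_1\le\chi^{-1/2}$, so that $\|x\|\le1$. For $t\le T_s$ we have $\|F_t(x,Kx)-x\|\le Ct\|x\|$. Taylor's theorem, (9), and $T_s\le\omega_0$ now give
$$F(x,Kx)=x+T_s(\hat A+\hat BK)x+T_se,\qquad\|e\|\le C(\omega_0+\|x\|)\|x\|.$$
Therefore
$$W(F(x,Kx))^2\le W(x)^2-T_s\big(2\mu-C(\omega_0+\|x\|)\big)\|x\|^2.$$
For small $c_0$ and $c_1$, the bracket is at least $\mu$ and $\|(F_t(x,Kx),Kx)\|\le Cr\le\bar h$. Together with (2), this proves (C3).

(b) By (8), the pair in Assumption 3 satisfies (10). By (9), the matrices in Assumption 2 solve Step 3 if $c_0$ is small. ∎

For the rate in Remark 1, Step 2 needs no computation. A smaller rate requires a synthesis of $(V,\kappa)$, as in [1].

### C. Tube MPC Formulation

Let $\|(x,u)\|_*^2=\|x\|_Q^2+\|u\|_R^2$, with positive definite weights scaled so that $Q\preceq I$ and $R\preceq I$. Fix a horizon $N\ge1$ and put $T=NT_s$.

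**Problem 1.** Given $x$, minimize
$$J=T_s\sum_{i=0}^{\nu-1}\big(\|(z_i,v_i)\|_*+a\delta_i\big)^2+\frac{a^2}\mu\big(W(z_\nu)+\delta_\nu\big)^2$$
over $\nu\in\{0,\dots,N\}$, $z_i$, $v_i$, and $\delta_i\ge0$, subject to
$$V(x,z_0)\le\delta_0,\qquad W(z_\nu)+\delta_\nu\le r,$$
$$(z_i,v_i,\delta_i)\in\mathcal A,\qquad\delta_{i+1}\ge\Gamma(z_i,v_i,\delta_i)+V(\hat F(z_i,v_i),z_{i+1})\qquad(i<\nu).$$

Let $\mathcal X_N$ be the set of $x$ for which Problem 1 is feasible. The nominal states need not follow the predictor exactly, because any defect is charged to the radius.

**Algorithm 2 (online control).** At time $k$, select the cheapest of the following points.

1. A given feasible point if $k=0$. For $k\ge1$, the previous selection without its first stage, provided it had $\nu\ge1$.
2. The *local point* $\nu=0$, $z_0=x[k]$, $\delta_0=0$, provided $W(x[k])\le r$.
3. Any feasible point that a solver has returned in time.

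Apply $u[k]=\kappa(x[k],z_0,v_0)$ if the selection has $\nu\ge1$, and $u[k]=k_f(x[k])$ otherwise. Denote its cost by $J_k$.

### D. Theoretical Analysis

*Recursive Feasibility and Exponential Stability.*

**Theorem 1.** Given a certificate, Algorithm 2 is well defined for all $k$ whenever $x[0]\in\mathcal X_N$. It satisfies $H(x[k],u[k])\le0$ and
$$T_s\sum_{k\ge0}\|(x[k],u[k])\|_*^2\le J_0,$$
and the sampled closed loop is ES on $\mathcal X_N$. Under Assumption 1, also $\|x(t)\|\le\gamma e^{-t/\gamma}\|x(0)\|$ for all $t\ge0$. The constant $\gamma$ depends only on $a,r,\mu,Q,R,L,m,T$, and a bound on $\mathcal A$.

*Proof.* Suppose that the selection at time $k$ has $\nu\ge1$. By (C1), the step is safe and $V(x[k+1],z_1)\le\delta_1$, so the shortened point is feasible. The deleted stage costs at least $T_s\|(x[k],u[k])\|_*^2$.

If $\nu=0$, then (C2) gives $W(x[k])\le r$ and $J_k\ge a^2W(x[k])^2/\mu$. By (C3), the step is safe and the next local point is feasible, with cost at most $J_k-a^2T_sW(x[k])^2$. In both cases,
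$$J_{k+1}\le J_k-T_s\|(x[k],u[k])\|_*^2. \tag{11}$$
This proves recursive feasibility, safety, and the cost bound.

Every feasible point costs at most $\bar J=T\sup_{\mathcal A}(\|(z,v)\|+a\delta)^2+a^2r^2/\mu$. If $\|x[k]\|\le r/a$, the local point is available. Hence
$$J_k\le\gamma_2\|x[k]\|^2,\qquad\gamma_2=\max\{a^4/\mu,\ a^2\bar J/r^2\}.$$
Let $\gamma_1$ be the least eigenvalue of $\operatorname{diag}(Q,R)$. Then (11) yields
$$\gamma_1T_s\|x[k]\|^2\le J_k\le e^{-\gamma_1kT_s/\gamma_2}\,\gamma_2\|x[0]\|^2,$$
which is ES of the sampled loop.

Under Assumption 1, $\|\dot x\|\le C\|(x,u)\|$ with $C$ depending only on $L$ and $m$. Thus $\|x(t)-x[k]\|\le CT_s\|(x[k],u[k])\|$ on the $k$-th interval, and
$$\|x[k]\|^2-\|x[k+1]\|^2\le CT_s\|(x[k],u[k])\|^2.$$
Summing from $k$ to infinity and using (11) gives $\|x[k]\|^2\le CJ_k/\gamma_1$. Hence $\|x(t)\|^2\le CJ_k/\gamma_1$ on that interval, and the last claim follows. ∎

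**Remark 2.** With the certificate of Lemma 1, every feasible point of the problem in [1], with the terminal set used there for ES, is feasible for Problem 1. Theorem 1 therefore gives the guarantees of [1, Thm. 3] on a set at least as large.

**Remark 3.** Under Assumption 1, a certificate exists only if $(A,B)$ is stabilizable. To see this, let the row vector $l$ be an uncontrollable left eigenvector whose eigenvalue has nonnegative real part. Then $|lx[k+1]|\ge|lx[k]|-C\|(x[k],u[k])\|^2$. Summation and Theorem 1 give $|lx[0]|=\mathcal O(\|x[0]\|^2)$ near the origin, which is false. For smooth plants, the hypotheses of [1] thus imply Assumption 2 for some $\chi$.

*Size of the Feasible Set.* Let $\mathcal R_N(\varepsilon)$ be the set of states $x_0^*$ that admit a trajectory $x^*_{i+1}=F(x^*_i,u^*_i)$ of the true plant, of some length $\nu\le N$, with
$$H(x^*_i,u^*_i)\le-\varepsilon\quad(i<\nu),\qquad\|x^*_\nu\|\le r-\varepsilon.$$
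This set does not depend on the data. Any state that sampled inputs can drive to the origin with strictly satisfied constraints belongs to it for some $N$ and $\varepsilon>0$. Put
$$G=\sum_{j=0}^{\lceil T\rceil}e^{\lambda j},\qquad J^*=T_s\sum_{i<\nu}\|(x_i^*,u_i^*)\|_*^2+\frac{a^2}\mu\|x^*_\nu\|^2.$$
If $\lambda<0$, then $G\le(1-e^\lambda)^{-1}$ for every horizon.

**Theorem 2.** Under Assumption 1, all conclusions of Theorem 1 hold for every accepted data set. If Assumptions 2 and 3 also hold, there are constants $C_*,c_*$ such that the following is true for $0<\beta\le1/e$.

- **(a)** Let $\eta=\eta(\log(d/\beta))$ and $G\eta^{s-1}\le c_*$. With probability at least $1-\beta$, Algorithm 1 has a solution, and every solution gives
$$\mathcal R_N(C_*G\eta^s)\subseteq\mathcal X_N.$$
- **(b)** Let $\eta=\eta(\log((T+2)/\beta))$ and $G\eta^{s-1}\le c_*$. Fix a state in $\mathcal R_N(C_*G\eta^s)$ and its trajectory before sampling. With probability at least $1-\beta$, Algorithm 1 has a solution, and for every solution this state lies in $\mathcal X_N$.

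In both cases, each such trajectory yields a feasible point with $\sqrt J\le\sqrt{J^*}+C\sqrt{1+T}\,G\eta^s$.

*Proof.* The first assertion is Proposition 1(a) combined with Theorem 1.

For a trajectory as above, write $\omega_i^*=\omega(x_i^*)$. Split $\{0,\dots,\nu-1\}$ into at most $\lceil T\rceil$ consecutive blocks of $\lceil1/T_s\rceil$ indices, the last possibly shorter. We claim that, with probability at least $1-\beta$,
$$\omega_0\le C_1\eta,\qquad T_s\sum_{i\in\mathcal B}(\omega_i^*)^s\le C_1\eta^s\quad\text{for every block }\mathcal B. \tag{12}$$

In case (b), let $p=\log((T+2)/\beta)$. By Lemma 3 and Minkowski's inequality, $\omega_0^s$ and each block sum have $L^p$ norm at most $C\eta^s$. For large $C_1$, Markov's inequality bounds the failure probability of each condition by $e^{-p}$. There are at most $T+2$ conditions.

In case (a), let $p=\log(d/\beta)$. Take a $b$-net of $\mathbb X$ with at most $C_2d$ points, where $C_2\ge1$. By Lemma 3 and Markov's inequality, for a large enough $C$, each net point has $\omega>C\eta$ with probability at most $(eC_2)^{-p}\le\beta/(C_2d)$. Since $\omega$ is 1-Lipschitz, $\omega\le C\eta$ on all of $\mathbb X$ with probability at least $1-\beta$. This gives (12) for all trajectories at once.

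Assume (12). Since $G\ge1$, a small $c_*$ ensures $\omega_0\le c_0$, and Proposition 1(b) applies. Choose $z_i=x_i^*$, $v_i=u_i^*$, $\delta_0=0$, and
$$\delta_{i+1}=e^{\lambda T_s}\delta_i+4\chi C_wT_s(\omega_i^*+\delta_i)^s.$$
The radius constraint holds because $V(\hat F(z_i,v_i),z_{i+1})\le\chi w(z_i)$. Unrolling the recursion gives
$$\delta_i=4\chi C_w\sum_{j<i}e^{\lambda(i-1-j)T_s}\,T_s(\omega_j^*+\delta_j)^s.$$
For each integer $l$, the indices with $(i-1-j)T_s\in[l,l+1)$ meet at most two blocks. Their weights are at most $e^{|\lambda|}e^{\lambda l}$. If $\delta_j\le\eta$ for all $j<i$, then (12) gives $\delta_i\le C_3G\eta^s$. This is at most $\eta$ when $c_*\le1/C_3$. By induction, $\delta_i\le C_3G\eta^s$ for all $i\le\nu$.

Let $C_*=(C_a+2)C_3$ and $\varepsilon=C_*G\eta^s$. Since $w(z_i)\le\delta_{i+1}$, (2) and (8) give
$$h(\hat F_t(z_i,v_i),v_i)+C_a\delta_i+w(z_i)\le-\varepsilon+C_a\delta_i+2w(z_i)\le0$$
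for $t\in\mathcal T$. Also $W(z_\nu)+\delta_\nu\le r$. Thus the point is feasible. Minkowski's inequality gives $\sqrt J\le\sqrt{J^*}+a\sqrt{T+1/\mu}\,\max_i\delta_i$. ∎

## IV. Analytical Examples

In both examples, $T_s\le1/4$, $\tau=\lceil1/T_s\rceil T_s\in[1,5/4]$, and $\zeta(t)=\max\{0,1-t\}^2$. Constraints are written before scaling by a fixed constant. The fields are cut off outside a fixed box that contains all one-step trajectories from $\mathbb X\times\mathbb U$. The sets $\mathcal R_N$ are taken with $\mathcal T=[0,T_s]$.

### A. A Task That Input-Affine Predictors Cannot Certify

*System and Parameters.* Let $\mathbb X=[-6,6]^2$, $\mathbb U=[-2,2]$, and
$$\dot x_1=u,\qquad\dot x_2=-x_2+x_1^2/2+x_1u.$$
The variable $\xi=x_2-x_1^2/2$ obeys $\dot\xi=-\xi$. In addition to the box constraints, impose $\xi\le\zeta(x_1)$ and $|u+1|\le\frac12+\zeta(x_1)$. The initial state $x^0$ has $x_1=3$ and $\xi=-T_s/4$.

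**Proposition 2.** Let $\tilde F$ be affine in $u$. Suppose that, for some function $\varrho$ and constant $c_u$, the set
$$\mathcal F(x,u)=\{y:\|y-\tilde F(x,u)\|\le\varrho(x)+c_u|u|\}$$
contains $F(x,u)$ for all $(x,u)\in\mathbb X\times\mathbb U$. Then no causal controller keeps all solutions of $x[k+1]\in\mathcal F(x[k],u[k])$ from $x^0$ in $\mathbb Z_{\rm safe}$.

*Proof.* Suppose that one does. By induction, for $k\le\lceil1/T_s\rceil$ we have $x_1[k]\ge3-\frac32kT_s>1$ along any solution that preserves $x_1^+=x_1+T_su$. At these times the constraints force $\xi\le0$ and $u=-2\vartheta$ with $\vartheta\in[\frac14,\frac34]$.

Since $\tilde F$ is affine in $u$, the triangle inequality shows that
$$x^+=(1-\vartheta)F(x,0)+\vartheta F(x,-2)\in\mathcal F(x,u).$$
This successor has $x_1^+=x_1+T_su$ and
$$\xi^+=e^{-T_s}\xi+2\vartheta(1-\vartheta)T_s^2\ge\xi+\tfrac38T_s^2.$$
After $\lceil1/T_s\rceil$ such steps, $\xi\ge T_s/8>0$, a contradiction. ∎

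*Comparison with Related Work.* The safety proof in [1] uses the plant only through such an inclusion, with $\varrho=c_x\|\hat\Phi\|$. Whenever its error bound is valid, its MPC problem is therefore infeasible at $x^0$, for every dictionary, data set, RCCM, and horizon.

On the true plant, the input $u=-1/\tau$, held for time $3\tau$, has margin $cT_s$ and ends within $T_s/4$ of the origin. The linearization is stabilizable. Take $\sigma=0$, $N=\lceil4/T_s\rceil$, and any $s\ge2$. Theorem 2(b) then covers $x^0$ once $T_s\le c$ and $d\ge CT_s^{-2/s}\log(1/\beta)$.

### B. A Lower Bound for All Controllers

A *controller* is any measurable, possibly randomized rule that selects $u[k]$ from the training data and the state history. It may adapt online. It *fails* from an initial state if $(x[k],u[k])\notin\mathbb Z_{\rm safe}$ for some $k$, or if $x[k]\not\to0$.

**Theorem 3.** Let $n\ge3$, $m\ge2$, $s\ge2$, and $\lambda\in[-\frac12,\infty)\setminus\{0\}$. There exist $\mathbb X,\mathbb U,h,L,\chi$, and $c>0$ such that the following holds for every controller whenever $T_s\le1/4$, $T\ge50$, and $0<\beta\le1/8$.

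- **(a)** Let $p=\log(d/\beta)$, $\eta=\eta(p)$, and $G\eta^{s-1}\le1$. There are a plant satisfying Assumptions 1–3, admissible measurement errors, and finitely many states in $\mathcal R_N(cG\eta^s)$ such that, with probability greater than $\beta$, the controller fails from at least one of them.
- **(b)** With $p=\log(1/\beta)$ instead, the same holds for a single state.

The construction offers two branches before a gate. A hidden drift makes the gate passable on exactly one branch, and the constraints prevent a visit to both.

*Proof.* Note that $\eta\le1$ and $G\eta^s\le\eta$.

*Step 1: System and parameters.* Let $\mathbb X=[-32,32]^n$ and $\mathbb U=[-4,4]^m$. In addition to these boxes, impose the cone and gate constraints
$$u_1\pm u_2\le\zeta(x_1),\qquad-x_3\le\operatorname{dist}(x_1,[1,2])^2.$$
Fix a smooth function $\alpha$ with $-1\le\alpha\le\lambda$, equal to $\lambda$ on $[3,4]$ and to $-1$ outside $(2.5,4.5)$. The plants are
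$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=\alpha(x_1)x_3+\psi(x,u),\quad\dot x_j=-x_j\ \ (j\ge4).$$
The *base plant* has $\psi=0$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in $[-\frac14,\frac14]$, and equal to one on $[-\frac18,\frac18]$. Choose $c_2\le1/28$ with $4n(m+1)c_2^n\le1$. Put $\epsilon=c_3\eta^s$, where the small constant $c_3$ is fixed last. Use the first of the following cases that applies.

- **Case A:** $\eta=(\sigma/T_s)^{1/s}$. Put $\varpi=0$.
- **Case B:** $T_s\ge c_2\eta$. Put $\varpi=2\pi/T_s$.
- **Case C:** otherwise. Then $\eta=(p/d)^{1/n}$.

In Cases A and B, set $\ell=3$, $M=1$, and $o_0=0$. For a sign $\varsigma_0=\pm1$, define
$$\psi=-\epsilon u_1\,\theta\Big(\frac{x_2}\ell-3.5\varsigma_0\Big)\exp\Big(\int_0^{x_1}\alpha\Big)\cos\big(\varpi(x_1+2\varsigma_0x_2-29)\big).$$

In Case C, set $\ell=c_2\eta>T_s$. Let $M=\lfloor1/(14\ell)\rfloor$ for (a) and $M=1$ for (b). With $o_j=14\ell j$ and signs $\varsigma_j$, $0\le j<M$, define
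$$\psi=\epsilon\sum_j\theta\big(\|x-(5+\ell,\ o_j+3.5\varsigma_j\ell,\ 0,\dots,0)\|/\ell\big).$$

In all cases the initial states are $x^{(j)}=(5+8\ell,o_j,-\epsilon',0,\dots,0)$, with $\epsilon'\in(0,\epsilon]$ chosen in Step 3.

*Step 2: The assumptions hold.* The derivatives of $\psi$ up to order $s$ are at most $Cc_3c_2^{-s}$ on the support of the cutoff, for $u\in\mathbb U$. Take $c_3$ so small that this is at most $1/2$. Then Assumption 1 holds with a fixed $L$. Since $\psi=0$ for $x$ near the origin, all plants share one stabilizable linearization, which gives Assumption 2.

For Assumption 3, let $\Delta=x-z$, and let $\Delta'$ be $\Delta$ without its third entry. Take
$$V=C_4\|\Delta'\|+|\Delta_3|,\qquad\kappa=v-(\Delta_1,\Delta_2,0,\dots,0).$$
Over one step, $\|\Delta'(t)\|\le e^{-t}\|\Delta'(0)\|$. Moreover, $\alpha+\partial\psi/\partial x_3\le\lambda$, because $\partial\psi/\partial x_3$ vanishes wherever $\alpha\ne-1$. Therefore
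$$|\Delta_3(T_s)|\le e^{\lambda T_s}|\Delta_3(0)|+CT_s\|\Delta'(0)\|.$$
For large $C_4$ we have $C_4e^{-T_s}+CT_s\le C_4e^{-T_s/2}$. This gives (4) with a fixed $\chi$. In particular, $r$ is fixed independently of $c_3$.

*Step 3: Each $x^{(j)}$ lies in $\mathcal R_N(cG\eta^s)$.* Put $t_*=\tau$ if $\lambda<0$, and $t_*=T-36\tau$ if $\lambda>0$. Use a constant input in each of five phases.

1. Move $(x_1,x_2)$ to $(5,o_j+4\varsigma_j\ell)$ in time $8\tau$.
2. Move $x_1$ to $4$ in time $\tau$.
3. Move $x_1$ to $3$ in time $t_*$.
4. Move $x_1$ to $0$ in time $3\tau$.
5. Move $x_2$ to $0$ in time $24\tau$.

All durations are multiples of $T_s$, and their sum is at most $T$.

In phase 1, $\alpha=-1$ and $0\le\psi\le C\epsilon$. In Cases A and B this uses $x_1+2\varsigma_0x_2=29$. When $|t/(8\tau)-7/8|\le1/200$, the argument of $\theta$ has modulus at most $1/8$. In Case C this uses $|x_3|\le\epsilon\le\ell/16$, which holds for small $c_3$.

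Hence $\int\psi\,dt\ge c_4\epsilon$ over phase 1, for a constant $c_4\le1$. Choose $\epsilon'=e^{-10}c_4\epsilon/2$. Since $8\tau\le10$, phase 1 ends with $\epsilon'\le x_3\le C\epsilon$.

Afterwards $\psi=0$ along the trajectory. As $e^{\lambda t_*}$ is comparable to $G$, we have $|x_3|\le CG\epsilon\le Cc_3$ throughout and $x_3\ge cG\epsilon$ in phases 4 and 5. In phases 1–3, $x_1\ge3$. The gate margin is thus at least $cG\epsilon$.

The box margins are at least a constant. The cone margin is at least $c\min\{\ell,1/t_*\}\ge c\eta$. For $\lambda>0$, this uses $e^{\lambda T}\le\eta^{1-s}$, which implies $T\le C/\eta$. The final state has norm at most $Cc_3\le r/2$ for small $c_3$. Hence $x^{(j)}\in\mathcal R_N(cG\eta^s)$.

*Step 4: Identical data force a failure.* Fix the training data, the random seed, and all signs except $\varsigma_j$. We show that the controller fails from $x^{(j)}$ for at least one value of $\varsigma_j$.

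Run it with these data on the base plant, where $x_3<0$ forever. Let $k_*\le\infty$ be the first index at which a constraint is violated. Before $k_*$, a step changes $x_1$ by at most $4T_s\le1$, and the gate forbids $x_1[k]\in[1,2]$. Hence $x_1[k]>2$ and $|u_2[k]|\le-u_1[k]$ for all $k<k_*$.

On $[0,k_*T_s]$, the variation of $x_2$ is therefore at most the decrease of $x_1$. Meeting the supports for both values of $\varsigma_j$ requires a variation of at least $3.25\ell+6.5\ell=9.75\ell$.

- In Cases A and B, the available variation is at most $28<9.75\ell$.
- In Case C, all supports lie in $\{x_1>5\}$, where at most $8\ell$ is available. This also excludes the supports with other indices, which are at lateral distance at least $10.25\ell$.

So, for one value of $\varsigma_j$, the base trajectory misses the support of $\psi$ up to time $k_*T_s$. By causality, it is then also the closed-loop trajectory of that plant. It either violates a constraint at $k_*$ or stays in $\{x_1>2\}$.

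*Step 5: The data are often identical.* In Cases A and B, only the training input $e_1$ activates $\psi$. It changes $x_3(T_s)$ by
$$-\epsilon\,\theta\Big(\frac{x_2}\ell-3.5\varsigma_0\Big)\exp\Big(\int_0^{x_1+T_s}\alpha\Big)\int_0^{T_s}\cos\big(\varpi(x_1+t+2\varsigma_0x_2-29)\big)\,dt.$$
In Case B this is zero. In Case A it is at most $C\epsilon T_s\le\sigma$ in modulus, so admissible errors can cancel it. Both signs then produce the data of the base plant. By Step 4, one sign gives failure probability at least $1/2$.

In Case C, take zero errors. Consider the disjoint balls of radius $6\ell$ centered at $(5+\ell,o_j,0,\dots,0)$. Call $j$ *unseen* if its ball contains no sampled initial state.

Within a ball, training trajectories have speed at most $2$, so they travel less than $2\ell$ in one step. Both possible supports lie within $3.75\ell$ of the center. The data therefore do not depend on the sign of an unseen index.

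Each ball has sampling probability $\pi_0\le\ell^n$. The number $Z$ of unseen indices thus satisfies
$$\mathbb EZ=M(1-\pi_0)^{(m+1)d}\ge Me^{-2(m+1)c_2^np}\ge Me^{-p/(2n)}.$$
For (b), this is at least $\beta^{1/n}$. For (a), we have $M\ge1/(28\ell)\ge(d/p)^{1/n}$ and $d=\beta e^p$, so
$$\mathbb EZ\ge(\beta e^{p/2}/p)^{1/n}\ge\beta^{1/n}.$$
Since $n\ge3$ and $\beta\le1/8$, both cases give $\mathbb EZ\ge4\beta$.

The inequality $1-2\pi_0\le(1-\pi_0)^2$ yields $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. By the Cauchy–Schwarz inequality,
$$\Pr(Z>0)\ge\frac{\mathbb EZ}{1+\mathbb EZ}>2\beta.$$
Now draw the signs independently and uniformly. Apply Step 4 to the first unseen index, conditionally on the sample locations, the seed, and the other signs. The failure probability averaged over the signs exceeds $\beta$. Hence it exceeds $\beta$ for some fixed choice of signs. ∎

*Discussion.* In their common parameter range, Theorems 2(a) and 3(a) agree up to a constant factor. The term $T_s^s$ persists with unlimited noise-free data. The factor $\log d$ is the price of covering all initial states at once. For $\lambda>0$, exponential growth in the horizon cannot be avoided.

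For a single initial state, parts (b) agree up to the difference between $\log((T+2)/\beta)$ and $\log(1/\beta)$.

## V. Conclusion

For plants with a known smoothness bound and a stabilizable linearization, tube MPC achieves constraint satisfaction at all times and ES without a projection-error hypothesis or an RCCM. Once a data set is accepted, chance affects only the size of the feasible set. For fine enough data, that set contains all states with margin of order $G\eta^s$, and Theorem 3 shows that this order is optimal under its stated restrictions.

As in [1], a first feasible point of a nonconvex problem must be found. The continuous-time constraint is semi-infinite, the flow of (7) is treated as exact, and the constants grow quickly with $n$ and $s$. No numerical performance is claimed. Lower bounds for $n\le2$ or $m=1$ remain open.

## References

[1] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

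[2] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems," arXiv:2402.03145.

[3] R. Strässer, M. Schaller, J. Berberich, K. Worthmann, and F. Allgöwer, "Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control," arXiv:2503.13407, 2025.

[4] I. Schimperna, L. Bold, J. Köhler, K. Worthmann, and L. Magni, "Stability of data-driven Koopman MPC with terminal conditions," arXiv:2511.21248, 2025.

[5] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[6] T. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

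[7] T. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[8] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[9] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[10] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

[11] H. Henneuse, "On vector field reconstruction from noisy ODE in high ambient dimension," arXiv:2503.08355, 2025.

[12] "Minimax estimation of velocity fields from snapshots and trajectories," arXiv:2612.36014, 2026.

[13] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[14] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

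[15] D. Krieg, E. Novak, and M. Sonnleitner, "Recovery of Sobolev functions restricted to iid sampling," *Math. Comp.*, vol. 91, 2022.

[16] V. Gelfreich and A. Vieiro, "Interpolating vector fields for near identity maps and averaging," arXiv:1711.01983, 2017.

[17] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[18] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[19] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[20] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.
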